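# Which Norms Give a Self-Normalizing Hebbian Neuron?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expanding a normalized Hebbian rule to first order in the gain gives, for each norm, a rule without explicit normalization. We consider $n\ge2$ synapses and signed inputs in the Euclidean unit ball. Some constant gain keeps initially normalized weights bounded for every input sequence if and only if the norm has a Lipschitz gradient on the unit sphere. For the form of the rule that reduces to Oja's in the Euclidean case, the largest such gain for the $\ell_p$ norm, $2\le p<\infty$, is exactly $\frac{2}{p-1}(2/n)^{1-2/p}$. For this form the Euclidean norm is, up to scale, the only optimal norm. Above the critical gain, i.i.d. inputs with a bounded density supported on the whole ball make the weights diverge almost surely. For $1\le p<2$ and $n\ge3$, the sharp summability exponent for decreasing gains is $p/(2-p)$.

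**Key words:** Hebbian learning – Synaptic normalization – Critical gain – Smoothness of norms

## 1. Introduction

Hebbian growth of synapses is usually held in check by a constraint on their total strength. Oja (1982) observed that the Euclidean constraint need not be imposed explicitly: the first-order term of the normalization is enough to control the weights. In Sec. 4 of his paper he made the same expansion for a general homogeneous constraint. He also remarked that physiology does not single out the linear sum over other ways of measuring total strength. This leaves open whether the dynamics distinguishes between the constraints. Which of them still control the weights after the expansion, and up to what gain?

The model is a linear unit with weight vector $m\in\mathbb R^n$, $n\ge2$, input $x$ and response $\eta=m^Tx$. We write $\|\cdot\|$ for Euclidean length and assume throughout that $\|x\|\le1$. Inputs and weights may have either sign. Given a norm $\omega$, the constrained rule is

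$$m^+=\frac{m+\gamma\eta x}{\omega(m+\gamma\eta x)},\tag{1}$$

where $m=m(t)$ and $m^+=m(t+1)$. Let $g(m)$ be the gradient of $\omega$, or any Borel choice of subgradient where the gradient does not exist. Dropping the higher-order terms of (1) gives

$$m^+=m+\gamma\eta\,\bigl[x-\omega(m)^{r-1}\,(g(m)^Tx)\,m\bigr].\tag{2}$$

The factor $\omega^{r-1}$ equals one on the constraint surface $\omega=1$, so the expansion does not determine $r$. We allow any fixed $r\ge1$. Oja's general Eq. (15) with the Hebbian increment has $r=1$. His rule $m^+=m+\gamma\eta(x-\eta m)$ is the Euclidean case with $r=2$.

Call $\gamma>0$ *admissible* if every trajectory of (2) with $\omega(m(0))=1$ is bounded, whatever the inputs. Shortening the inputs has the same effect as lowering the gain, so the admissible gains form an interval. Its upper end is the *critical gain* $\gamma_*$, with $\gamma_*=0$ if the interval is empty.

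The Euclidean case is well understood. Oja and Karhunen (1985) proved boundedness for small gains. Karhunen (1994) obtained the exact condition $\gamma\|x\|^2\le2$, also for several neurons, and this is the closest earlier result. Chou and Wang (2020) use the estimate $|\,\|m\|^2-1|\le10\gamma$, valid for $\gamma<0.1$, in their analysis of convergence rates.

For other constraints, Miller and MacKay (1994) studied the averaged dynamics, and Douglas et al. (2000) derived gradient algorithms for arbitrary norms. Krotov and Hopfield (2019) gave a continuous-time $\ell_p$ rule in which the response is redefined, so that the restoring term can be given a definite sign. In (2) that term is proportional to $(m^Tx)(g^Tx)$, which takes both signs unless $\omega$ is a multiple of the Euclidean norm. We know of no earlier determination of $\gamma_*$ for any other norm.

Below we compute $\gamma_*$ for ellipsoidal and $\ell_p$ norms when $r=2$ (Sec. 3). We then characterize, for every $r\ge1$, the norms with $\gamma_*>0$ (Sec. 4). Random inputs and decreasing gains are treated in Sec. 5.

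## 2. A Nearly Conserved Quantity

Let $a=\min\omega(u)^r$ and $b=\max\omega(u)$, taken over Euclidean unit vectors. A subgradient $g$ at $m\neq0$ satisfies $g^Tm=\omega(m)$ and $|g^Tv|\le\omega(v)$ for all $v$. Hence $a^{1/r}\le\|g\|\le b$.

Call a point *regular* if $\omega$ is differentiable there. We use three standard facts (Rockafellar, 1970, Theorems 24.4, 25.5 and 25.6). The subdifferential has a closed graph. Regular points are dense. Every subgradient lies in the closed convex hull of the limits of gradients at nearby regular points.

A *regular path* is a finite trajectory whose points after the first are regular. By the first fact, small changes in its starting point, starting subgradient and inputs cause only a small change in its end point.

For $m\ne0$ put $u=m/\|m\|$ and $R=\omega(m)^r$. Then (2) reads

$$m^+=(1-s)m+\gamma\eta x,\qquad s=\gamma R\,\frac{(u^Tx)(g^Tx)}{\omega(u)}.\tag{3}$$

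The input $x=u$ multiplies $m$ by $1+\gamma(1-R)$. Repeating it gives an unbounded trajectory as soon as

$$R>1+2/\gamma.\tag{4}$$

The useful measure of the violation of the constraint is

$$q=\frac{R-1}{\|m\|^r}=\omega(u)^r-\|m\|^{-r}.\tag{5}$$

If $q\le c$ with $0\le c<a$, then $R\le a/(a-c)$. A lower bound on $q$ keeps $m$ away from zero. We shall see that inputs almost orthogonal to $m$ can turn it in any direction while hardly changing $q$. A violation can therefore be built up where $\omega$ is most curved, and then carried to the direction where it makes $R$ largest.

From (3), $g^Tm^+=\omega(m)(1-s+s/R)$. When $m^+\ne0$ this gives the identity

$$q^+=\beta^rq+\Delta+J/\|m^+\|^r,\tag{6}$$

where

$$\beta=\frac{|1-s|\,\|m\|}{\|m^+\|},\qquad \Delta=\omega(u^+)^r-|g^Tu^+|^r\ge0,$$

$$J=R\,|1-s+s/R|^r+(1-R)\,|1-s|^r-1.$$

Convexity of $|\cdot|^r$ shows that $J\le0$ for $R\ge1$ and $J\ge0$ for $R\le1$. Since $u^Tm^+\ge(1-s)\|m\|$, we have $\beta\le1$ when $s<1$. Thus

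$$q^+\ge q\qquad\text{if } R\le1 \text{ and } s<1.\tag{7}$$

For unit vectors $u,v$ and a subgradient $g$ at $u$, let $d(u,v)=\omega(v)-g^Tv\ge0$. This is the Bregman divergence of $\omega$. We have

$$d(u,v)+d(v,u)=(g(v)-g(u))^T(v-u).\tag{8}$$

For $1\le p\le2$, consider the condition that for all subgradients, and all $u,v$ at an angle $\theta\le\pi/2$,

$$d(u,v)\le L\sin^p\theta.\tag{9}$$

This is a form of uniform smoothness of power type $p$ (see Ball et al., 1994). The first lemma limits the growth of $q$.

**Lemma 1.** *Assume (9), $\gamma\le a^{1/r}/(4rb)$, and $q\le c$ with $0<c\le a/2$. Put $\tau=\gamma|\eta|/\|m^+\|$. Then*

$$q^+\le c-\frac{c\,\tau^2}{2\gamma}+rb^{r-1}L\,\tau^p.$$

*Proof.* Here $R\le2$ and $|s|\le R/(4r)\le1/2$. If $R\ge1$, then (6) gives $q^+\le\beta^rc+\Delta$. If $R<1$, then $|g^Tm^+|^r\le Re^{(1-R)/4}\le1$, so $q^+\le\Delta$ and the same bound holds.

By (3), $\|m^+\|^2\ge(1-s)^2\|m\|^2+\gamma\eta^2$. Therefore $\beta^2\le1-\tau^2/\gamma$ and $\beta^r\le1-\tau^2/(2\gamma)$. The angle between $u$ and $u^+$ is acute and has sine at most $\tau$. Hence $\Delta\le rb^{r-1}d(u,u^+)\le rb^{r-1}L\tau^p$. ∎

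The next two lemmas describe what the inputs can achieve. They hold for any choice of subgradients.

**Lemma 2.** *Let $\gamma\le\Gamma$ and $1/M\le\|m\|\le M$. Let $v=u\cos\theta+e\sin\theta$, where $e\perp u$ is a unit vector and $\theta\ge0$. If $\theta/\gamma$ is small enough, some unit input gives $u^+=v$ and*

$$q^+=q+\Delta-\frac r2\,\theta^2q\left[1+\frac2\gamma+(r-1)R\,\frac{(g^Te)^2}{\omega(u)^2}\right]+O(\theta^3/\gamma^2),\tag{10}$$

*with $\Delta=r\,\omega(u)^{r-1}d(u,v)\,(1+O(\theta))$. In particular, $q^+=q+\Delta+O(\theta^2/\gamma)$. All constants depend only on $\omega,r,M,\Gamma$.*

*Proof.* Take $x=u\sin\alpha+e\cos\alpha$. Then $s=\gamma\alpha R\,g^Te/\omega(u)+O(\gamma\alpha^2)$ and

$$m^+/\|m\|=(1-s+\gamma\sin^2\alpha)\,u+\gamma\sin\alpha\cos\alpha\;e.$$

The angle turned is continuous in $\alpha$ and equals $\gamma\alpha(1+O(\alpha))$. It therefore equals $\theta$ for some $\alpha=\theta/\gamma+O(\theta^2/\gamma^2)$. Since $v-\beta u$ is parallel to $x$,

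$$\beta=\cos\theta-\sin\theta\tan\alpha=1-\left(\tfrac12+\tfrac1\gamma\right)\theta^2+O(\theta^3/\gamma^2).$$

Taylor's formula gives $J=\frac12r(r-1)s^2(1-R)/R+O(|s|^3)$, and $\|m^+\|=\|m\|(1+O(\theta))$. Substitution in (6) yields (10). The formula for $\Delta$ holds because $\omega(v)$ and $g^Tv$ both equal $\omega(u)+O(\theta)$. ∎

**Lemma 3.** *Let the gains satisfy $0<\gamma_t\le\Gamma$ and $\sum\gamma_t=\infty$. Fix $m\ne0$, a unit vector $v$, and $M,\varepsilon>0$. There is an integer $N$ with the following property. For each regular unit vector $v'$ close enough to $v$, some regular path from $m$ keeps $q$ within $\varepsilon$ of its initial value, and either leaves the ball of radius $M$ or has direction $v'$ after $N$ steps.*

*Proof.* By passing through an intermediate regular direction we may assume $v\ne-u$. Put $v_k=u+\lambda_k(v-u)$, where $0=\lambda_0<\dots<\lambda_N=1$ and $\lambda_{k+1}-\lambda_k\le\delta\gamma_k$. This segment avoids the origin. The angles $\theta_k$ between consecutive points thus satisfy $\theta_k=O(\delta\gamma_k)$ and $\sum\theta_k^2/\gamma_k=O(\delta)$.

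Let $g_k$ be any subgradient at $v_k$, and let $d_k$ be the value of $d$ for the directions of $v_k$ and $v_{k+1}$. Since $(g_{k+1}-g_k)^Tv_k\le0$,

$$0\le\|v_{k+1}\|\,d_k\le(g_{k+1}-g_k)^T(v_{k+1}-v_k)\le\delta\Gamma\,(g_{k+1}-g_k)^T(v-u).$$

The right side telescopes, so $\sum d_k=O(\delta)$. This holds for all choices of subgradients. By the closed graph property, the estimates persist when $v_1,\dots,v_N$ are moved slightly to regular points, the last one being $v'$.

Now follow these directions by Lemma 2. The lemma applies as long as $\|m\|\le M$ and $q$ stays within $\varepsilon$ of its initial value. During that time the total change of $q$ is $O(\delta)$, which is less than $\varepsilon$ for small $\delta$. ∎

Call $\omega$ *smooth* if it is differentiable off the origin and its gradient is Lipschitz on the unit sphere.

**Lemma 4.** *Let $\omega$ be smooth and the gain constant. For orthonormal $u,e$ put $f(\phi)=\omega(u\cos\phi+e\sin\phi)$, and assume that $f''(0)$ exists. Suppose that $0<c<a$ and that, at $\phi=0$,*

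$$\Phi(c):=f^{r-1}(f+f'')-c\left[1+\frac2\gamma+(r-1)\frac{f^{r-2}f'^2}{f^r-c}\right]>0.$$

*Then some trajectory from the constraint surface reaches $R>a/(a-c)$.*

*Proof.* The function $\Phi$ is continuous and decreasing on $[0,a)$. Choose $c'\in(c,a)$ with $\Phi(c')>0$. Start at $u/\omega(u)$, where $q=0$, and move back and forth between the directions $\phi=0$ and $\phi=\theta$. For a step from $\phi$ to $\phi'$,

$$d=f(\phi')-f(\phi)\cos(\phi'-\phi)-f'(\phi)\sin(\phi'-\phi).\tag{11}$$

For both of our steps this equals $\frac12(f(0)+f''(0))\theta^2+o(\theta^2)$. Using $R=f^r/(f^r-q)$ in (10), we obtain

$$q^+-q=\tfrac r2\theta^2\,[\Phi(q)+o(1)]$$

uniformly for $0\le q\le c'$. For small $\theta$, therefore, $q$ eventually enters $(c',a)$.

By Lemma 3 we can then move to a direction where $\omega^r=a$, keeping $q$ in a compact subinterval of $(c,a)$. There $R=a/(a-q)>a/(a-c)$. ∎

## 3. Exact Critical Gains

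In this section $r=2$ and $\omega$ is smooth. The gradient of $\omega^2$ is then globally Lipschitz. Let $\kappa$ be the least number for which $\kappa\|m\|^2-\omega(m)^2$ is convex, and put $K=\kappa/a$.

**Theorem 1.** *Let $r=2$, let $\omega$ be smooth, and let $\gamma\le2/K$. Every trajectory with $\omega(m(0))=1$ satisfies*

$$\omega(m(t))^2\le\frac{2+\gamma}{2+\gamma-\gamma K}.\tag{12}$$

*If $\omega(m)^2=m^TQm$ with $Q$ positive definite, then $K$ is the condition number of $Q$. If $\omega$ is the $\ell_p$ norm with $2\le p<\infty$, then $K=(p-1)(n/2)^{1-2/p}$. In both families (12) is the exact supremum over trajectories, and $\gamma_*=2/K$. In particular,*

$$\gamma_*(\ell_p)=\frac2{p-1}\left(\frac2n\right)^{1-2/p}.$$

*Proof. The bound.* Put $c=\gamma\kappa/(2+\gamma)$. The right side of (12) is $a/(a-c)$, so it suffices to show that the set

$$\{m:\ \omega(m)^2-c\|m\|^2\le1\}\tag{13}$$

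is invariant.

The function $\kappa\|v\|^2-\omega(v)^2$ is convex, even and homogeneous of degree two. It is therefore the square of a seminorm, and in particular $K\ge1$. Fix $m\ne0$ in (13), and let $\ell$ be a subgradient of this seminorm at $m$. Then $\|\ell\|^2\le\kappa-a$. The matrix $S=\kappa I-\ell\ell^T$ satisfies $\omega(v)^2\le v^TSv$ for all $v$, with equality at $m$. Consequently $\omega(m)g(m)=Sm$.

Write $\epsilon=\gamma/2\le a/\kappa$ and $k=\kappa-c=\kappa/(1+\epsilon)$, so that $c=\epsilon k$. Put $P=S-cI=kI-\ell\ell^T$. Then $m^TPm\le1$ and $\|\ell\|^2\le(1-\epsilon^2)k$. Hence

$$(\ell^Tm)^2\le(1-\epsilon^2)k\|m\|^2\le(1-\epsilon^2)\bigl(1+(\ell^Tm)^2\bigr),$$

which rearranges to

$$\epsilon^2\bigl(1+(\ell^Tm)^2\bigr)\le1.\tag{14}$$

Let $y=\gamma\eta x$, and set $A=m^TPy$, $B=\ell^Ty$ and $\lambda=c\,m^Ty$. Then $m^+=(1-s)m+y$ with $s=A+\lambda$. Since $\|y\|^2\le\gamma\,m^Ty$, we have $y^TPy\le2\lambda-B^2$. It follows that

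$$(m^+)^TPm^+\le(1-s)^2+2(1-s)A+2\lambda-B^2=1+\lambda^2-A^2-B^2.$$

Now $\lambda=\epsilon\,(A+(\ell^Tm)B)$. The Cauchy–Schwarz inequality and (14) give $\lambda^2\le A^2+B^2$. Thus $\omega(m^+)^2-c\|m^+\|^2\le(m^+)^TPm^+\le1$, as required.

*Sharpness.* Suppose that $\omega$ is twice continuously differentiable off the origin, and let $H$ be the Hessian of $\omega^2/2$. Suppose also that there are orthonormal $u,e$ with

$$g(u)^Te=0,\qquad e^TH(u)\,e=\kappa.\tag{15}$$

In Lemma 4 we then have $f'=0$ and $f(f+f'')=\kappa$ at $\phi=0$. So $\Phi$ is positive at every level below $\gamma\kappa/(2+\gamma)$. For $\gamma\le2/K$ this shows that (12) cannot be improved. For $\gamma>2/K$ the lemma applies at the level $2a/(2+\gamma)$ and yields (4). Hence $\gamma_*=2/K$.

For $\omega^2=m^TQm$, the numbers $a$ and $\kappa$ are the extreme eigenvalues of $Q$, and corresponding eigenvectors satisfy (15).

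*The $\ell_p$ norm.* Put $\vartheta=1-2/p$, so that $a=n^{-\vartheta}$. Consider a point with coordinates $\mu_i$ and $\omega=1$, and put $w_i=|\mu_i|^p$. There

$$H=(p-1)\operatorname{diag}(|\mu_i|^{p-2})-(p-2)\,gg^T,\qquad g_i=|\mu_i|^{p-1}\operatorname{sgn}\mu_i.$$

To bound $H$ we may assume by continuity that no $\mu_i$ vanishes. Write $v_i=\mu_iz_i$. Using $y^{-\vartheta}-1\ge\vartheta(1-y)$ and $(p-2)/(p-1)\ge\vartheta$, we find

$$\begin{aligned}
2^{-\vartheta}\|v\|^2-\frac{v^THv}{p-1}
&=\sum_iw_i\bigl[(2w_i)^{-\vartheta}-1\bigr]z_i^2+\frac{p-2}{p-1}\Bigl(\sum_iw_iz_i\Bigr)^2\\
&\ge\vartheta\Bigl[\sum_iw_i(1-2w_i)z_i^2+\Bigl(\sum_iw_iz_i\Bigr)^2\Bigr]\\
&=\vartheta\sum_{i<j}w_iw_j(z_i+z_j)^2\ \ge\ 0.
\end{aligned}$$

Thus $H\le(p-1)2^{-\vartheta}I$. Equality holds at $u=(1,1,0,\dots,0)^T/\sqrt2$ in the direction $e=(1,-1,0,\dots,0)^T/\sqrt2$, and there $g^Te=0$. So $\kappa=(p-1)2^{-\vartheta}$ and (15) holds. ∎

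For the Euclidean norm this recovers Karhunen's value $\gamma_*=2$, and the exact worst-case value of $\|m\|^2$ is $1+\gamma/2$. In both families the worst-case value of $\omega^2$ rises to $1+K$ at the critical gain and is infinite beyond it.

## 4. General Norms

We return to an arbitrary norm and an arbitrary $r\ge1$.

**Theorem 2.**

(i) *$\gamma_*>0$ if and only if $\omega$ is smooth. In particular, no gain is admissible for $\ell_p$ with $1\le p<2$ or $p=\infty$.*

(ii) *$\gamma_*\le2$, and equality is possible only for multiples of the Euclidean norm. For those norms equality holds when $1\le r\le2$.*

(iii) *Let $r=1$ and let $\omega$ be smooth. If $L$ is the least constant in (9) with $p=2$, then $a/(4L)\le\gamma_*\le2a/L$.*

*Proof.* (i) Smoothness is equivalent to (9) with $p=2$. One direction follows from (8). Conversely, (9) gives $\omega(u+h)\le g^T(u+h)+2L\|h\|^2$ for $\|h\|\le1/2$. If $g'$ is a subgradient at a nearby unit vector $v$, it follows that

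$$(g'-g)^Th\le2L\|v-u+h\|^2$$

for small $h$. Hence subgradients are unique and $\|g'-g\|\le8L\|v-u\|$.

If $\omega$ is smooth, Lemma 1 with $c=a/2$ shows that $q\le a/2$ is preserved whenever

$$\gamma\le\min\left\{\frac{a^{1/r}}{4rb},\ \frac a{4rb^{r-1}L}\right\}.\tag{16}$$

Suppose now that $\omega$ is not smooth. We show that, for any $\gamma$, regular paths lead from any $m\ne0$ out of any ball. By (4), no gain is then admissible.

The ratio $d(u,v)/\theta^2$ is unbounded over pairs of regular unit vectors at an angle $\theta$. Otherwise the facts quoted in Sec. 2 would extend the bound to all pairs and all subgradients. Since $d\le2b\theta$, a large ratio forces $\theta$ to be small.

Let $q_0$ be the initial value of $q$. Lemma 2 applies uniformly in the part of the given ball where $q\ge q_0-2$. There a round trip between the directions $u$ and $v$ raises $q$ by at least $c_1d(u,v)-C\theta^2$, with fixed $c_1,C>0$. Choose a regular pair for which this is positive and $\theta$ is small.

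By Lemma 3 we can either leave the ball or reach the direction $u$ with $q>q_0-1$. In the second case repeat the round trip. As $q<b^r$ always holds, the path must leave the ball.

(ii) Let $\gamma$ be admissible, so that $\omega$ is smooth, and put $c=2a/(2+\gamma)$. Then $a/(a-c)=1+2/\gamma$. By Lemma 4 and (4), almost everywhere on every great circle,

$$f^{r-1}(f+f'')\le\frac{2a}\gamma+(r-1)\,\frac{c\,f^{r-2}f'^2}{f^r-c}.\tag{17}$$

Assume $\gamma_*\ge2$ and let $\gamma$ increase to $2$. Since $f^r\ge a$ and $f'$ is bounded, we obtain $f''\le C|f'|$ almost everywhere. The function $f'$ is Lipschitz and vanishes at a minimum of $f$. Gronwall's inequality gives $f'\le0$ from that point on, so the periodic function $f$ is constant. Thus $\omega$ is a multiple of the Euclidean norm, and (17) reduces to $\gamma\le2$.

For such a norm take $\gamma=2$. By (3), the ratio $\lambda=\|m^+\|/\|m\|$ depends on $R,u,x$ but not on $r$. The invariance of (13) says that $R\le2$ implies $R\lambda^2\le2$. For $r\le2$ it follows that $R^+=R\lambda^r\le\max\{R,R\lambda^2\}\le2$.

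(iii) Taking $\theta=\pi/2$ in (9), with both signs of $u$, shows that $L\ge b$. So (16) gives the lower bound. For admissible $\gamma$ and $\theta\le\pi/2$, Eqs. (11) and (17) give

$$d=\int_0^\theta(f+f'')(\phi)\sin(\theta-\phi)\,d\phi\le\frac{2a}\gamma(1-\cos\theta)\le\frac{2a}\gamma\sin^2\theta.$$

Hence $L\le2a/\gamma$. ∎

## 5. Random Inputs and Decreasing Gains

The inputs used above were chosen with knowledge of the weights. The same threshold holds for inputs that satisfy the following condition.

**(A)** The $x(t)$ are independent and identically distributed, with a bounded density whose support is the whole unit ball.

We first show that sufficiently large weights are unlikely to return. Put $Z=\gamma_t\|m(t)\|^r$.

**Lemma 5.** *Assume (A), $\gamma_t\le\Gamma$ and $\gamma_{t+1}\ge\gamma_t/2$. There is a $Z_0$ such that, from any state with $Z\ge Z_0$, we have $\|m(t)\|\to\infty$ with probability at least $1/2$.*

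*Proof.* By (3),

$$\|m^+\|\ge(|s|-1-\Gamma)\|m\|,\qquad |s|\ge aZ\,|u^Tx|\,|g^Tx|/\|g\|.$$

So $\|m^+\|\ge4\|m\|$ unless the projection of $x$ on $u$ or on $g/\|g\|$ has modulus below $((5+\Gamma)/(aZ))^{1/2}$. This exception has probability $O(Z^{-1/2})$. Outside it, $Z$ at least doubles. The total probability of an exception is $O\bigl(\sum_j(2^jZ_0)^{-1/2}\bigr)$, which is at most $1/2$ for large $Z_0$. ∎

**Theorem 3.** *Assume (A), and let the gain be constant and not admissible. Then for every $m(0)\ne0$, $\|m(t)\|\to\infty$ with probability one.*

*Proof.* From every $m\ne0$, with any starting subgradient, a regular path leads to $Z>Z_0$. For nonsmooth $\omega$ this was shown in the proof of Theorem 2.

For smooth $\omega$, the input $x=\lambda u$ multiplies $m$ by $1+\gamma\lambda^2(1-R)$. Repeating it with a small fixed $\lambda$ drives $R$ to $1$ and $q$ to $0$. Lemma 3 then brings us arbitrarily close to any point of the constraint surface. One such point starts an unbounded trajectory, and the claim follows by continuity.

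Let $\pi(m)$ be the probability of divergence from $m$. By continuity along regular paths, (A) and Lemma 5, $\pi$ has a positive lower bound whenever $(m,g(m))$ is near a given pair consisting of a nonzero point and one of its subgradients. The pairs with $\|m\|\ge\delta$ and $Z\le Z_0$ form a compact set. Hence $\inf_{\|m\|\ge\delta}\pi(m)>0$ for every $\delta>0$.

By Lévy's zero-one law, $\pi(m(t))$ tends almost surely to the indicator of divergence. So, almost surely, either $\|m(t)\|\to\infty$ or $m(t)\to0$.

A step to $m^+=0$ requires $x$ to be parallel to $m$, which has probability zero. Convergence to $0$ through nonzero points would give $q\to-\infty$. This contradicts (7), because $R\le1$ and $s<1$ near the origin. ∎

For the $\ell_p$ norms with $p<2$, the remaining possibility is to let the gain decrease.

**Theorem 4.** *Let $\omega$ be the $\ell_p$ norm with $1\le p<2$, let $\omega(m(0))=1$, and put $\Sigma=\sum_t\gamma_t^{\,p/(2-p)}$.*

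(i) *There is a $\Sigma_0=\Sigma_0(n,p,r)>0$ such that $\Sigma\le\Sigma_0$ implies $\omega(m(t))^r\le2$ for all $t$ and all inputs.*

(ii) *Let $n\ge3$, and let $\gamma_t$ decrease to zero with $\gamma_{t+1}\ge\gamma_t/2$. If $\Sigma=\infty$, then under (A) $\|m(t)\|\to\infty$ with positive probability.*

*Proof.* (i) On the unit sphere $g$ is Hölder continuous with exponent $p-1$, or merely bounded if $p=1$. So (9) holds by (8). We have

$$\sup_{\tau\ge0}\Bigl(rb^{r-1}L\tau^p-\frac{a\tau^2}{8\gamma}\Bigr)=C\gamma^{p/(2-p)}.$$

Choose $\Sigma_0\le a/(4C)$ so small that every gain satisfies the restriction in Lemma 1. That lemma gives, by induction,

$$q(t)\le\frac a4+C\sum_{j<t}\gamma_j^{\,p/(2-p)}\le\frac a2.$$

(ii) Note that $\sum\gamma_t=\infty$. Let $w$ be the unit vector proportional to $(1,2,\dots,n-1,0)^T$. We first show that a large weight vector with direction near $w$ diverges with positive probability, and then that such a vector can be reached.

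The first two components of any subgradient vary continuously near $w$. At $w$ they are proportional to $(1,2^{p-1})$, which is not parallel to $(1,2)$. There are therefore an open ball $X$ of inputs and numbers $\rho,c_1>0$ such that $-s\ge c_1Z$ whenever $x\in X$ and $u$ is within angle $2\rho$ of $w$.

Such a step turns $u$ by at most $\gamma_t$ and multiplies $\|m\|$ by at least $1+c_1Z$. While $Z\le Z_0$, it lowers $\|m\|^{-r}$ by at least $c_1\gamma_t/(1+c_1Z_0)$. Choose $M$ with $(1+c_1Z_0)/(c_1M^r)<\rho$.

Suppose that $\|m\|>M$, that $u$ is within angle $\rho$ of $w$, and that the subsequent inputs lie in $X$. The gains used before $Z$ exceeds $Z_0$ then sum to less than $\rho$, so $u$ stays in the permitted range. Thus $Z$ exceeds $Z_0$ within a number of steps bounded in terms of the starting time. By (A) and Lemma 5, divergence from such a state has positive probability.

It remains to reach such a state by a regular path. Put $f(\phi)=\omega(w\cos\phi+e_n\sin\phi)$, where $e_n$ is the last coordinate vector. Directions with small $\phi\ne0$ are regular, and for some $B>0$,

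$$f(\phi)=f(0)+B|\phi|^p+O(\phi^2),\qquad f'(\phi)=pB|\phi|^{p-1}\operatorname{sgn}\phi+O(|\phi|).$$

Let $\delta_t=\varepsilon\gamma_t^{1/(2-p)}$. By Lemma 3 we can arrive, at some time $N$, at a direction with $0<\phi\le\delta_N$ and with $|q|<a/2$. From then on, move at time $t$ from $\phi$ to $-\delta_{t+1}\operatorname{sgn}\phi$.

By (11), each such step has $d\ge B\delta_{t+1}^p-O(\delta_t^2)$. For small $\varepsilon$, Lemma 2 applies as long as $\|m\|\le M$ and $q\ge-a/2$. It gives

$$q^+-q\ge(c_2\varepsilon^p-C\varepsilon^2)\,\gamma_t^{\,p/(2-p)},$$

with $c_2,C>0$ independent of $\varepsilon$ and $t$. Take $\varepsilon$ so small that the bracket is positive and $\delta_0<\rho$. Since $\Sigma=\infty$ and $q<b^r$, eventually $\|m\|>M$. ∎

For $n\ge3$ and $\gamma_t=\gamma/(t+1)^\nu$ with $0<\nu\le1$, a small $\gamma$ thus guarantees boundedness exactly when $\nu>2/p-1$. The schedule proportional to $1/t$ suggested by Oja, with a small constant, suffices for all $1<p<2$. For the sum of absolute values it fails with every constant. A small value of $\sum\gamma_t^2$ is a sufficient condition exactly when $p\ge4/3$.

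The loss of the constraint need not be slow. Take the $\ell_1$ norm with $k=n-1\ge2$, and a fixed pattern with alternating noise,

$$x(t)=\bigl(\xi,(-1)^t\sigma,\dots,(-1)^t\sigma\bigr)^T,\qquad \sqrt k\,\sigma<\xi<k\sigma.$$

The principal direction is the first axis. Write $m(t)=\mu\,(1,z,\dots,z)^T$ with $z=-(-1)^t\gamma\zeta$. Start on the constraint surface with $\mu>0$ and $\zeta=\xi\sigma/2$, which is within $O(\gamma)$ of that axis. While $\zeta>0$ we have $g^Tx=\xi-k\sigma$, and (3) gives

$$\zeta^+=\xi\sigma-\zeta+\gamma G(\zeta,\mu,\gamma),\qquad \mu^+=\mu+\gamma\xi\mu\bigl[\xi+(k\sigma-\xi)\mu^r\bigr]+O(\gamma^2),$$

with $G$ smooth. Over two steps, $\chi=\zeta-\xi\sigma/2$ changes by $O(\gamma|\chi|+\gamma^2)$. So $\chi=O(\gamma)$ and $\zeta>0$ for $O(1/\gamma)$ steps, as long as $\mu$ stays below any fixed bound.

Hence $\mu$ follows the equation $\dot\mu=\xi\mu[\xi+(k\sigma-\xi)\mu^r]$, whose solution from $\mu=1$ becomes infinite at a finite time $T$. It follows that $\max_{t\le T/\gamma}\omega(m(t))\to\infty$ as $\gamma\to0$. The constraint is lost on the time scale of learning itself.

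## 6. Discussion

Under the constrained rule (1), the choice of norm has no effect on the direction of the weight vector. Under (2), as long as the weights stay below a fixed bound and the gain is small, the direction follows the same recursion with gain $\gamma/(1-s)=\gamma+O(\gamma^2)$. The limiting differential equation for the direction is therefore Oja's principal component equation for every norm, and it cannot reveal the differences found here.

These differences give a dynamical reason for the constraint that Oja adopted for its mathematical convenience. For $1\le r\le2$ the Euclidean norm and its multiples tolerate a strictly larger gain than any other norm. For $r=2$ it is also the only $\ell_p$ norm with an admissible gain independent of the number of synapses.

Three limitations should be noted. The exact values in Theorem 1 concern $r=2$ and two families of norms, while for general smooth norms we have only bounds. Theorem 3 does not estimate the time to divergence, which may be very long for independent inputs and small gains. Finally, the instability results use signed inputs. If inputs are nonnegative, weights are positive and the gain is small, (2) preserves the constraint $\sum\mu_i=1$ exactly. The results therefore bear on models in which activity is measured from a nonzero baseline.
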